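# Closest Fair Clustering: A Linear-Time Approximation Scheme and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closest fair clustering problem asks to modify a clustering of $n$ colored points so that every cluster has the color proportions of the whole dataset, changing the together/apart status of as few pairs as possible. For two colors, Chakraborty, Chatterjee, Das, Nguyen and Nobahari [COLT'25] proved NP-hardness and gave approximation factors of 17 for integral ratios and 33 for fractional ratios.

We give a deterministic $(1+\varepsilon)$-approximation for $k$ colors in arbitrary proportions, running in time $O(n)+2^{(1/\varepsilon)^{O(k)}}$. Its output is exactly fair. We also show that the problem is APX-hard when $k$ is unbounded, even for groups of equal size. Under the Exponential Time Hypothesis, the term $2^{(1/\varepsilon)^{O(k)}}$ is optimal up to the constant in $O(k)$. As an application, we obtain a $(3+\varepsilon)$-approximation for fair consensus clustering under every generalized mean objective.

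## 1 Introduction

A clustering computed without regard to protected attributes may represent some groups poorly. Chierichetti et al. [CKLV17] model such attributes by colors and ask that each cluster be balanced. In the strictest form of this requirement, each cluster must reproduce the color proportions of the population. When an unfair clustering is already in hand, one would like to enforce the requirement with as little change as possible.

Chakraborty, Chatterjee, Das, Nguyen and Nobahari [CCDNN25] formalized this task as *closest fair clustering*. For two colors, they gave $O(n\log n)$-time algorithms that are exact for the ratio $1:1$, 17-approximate for ratios $p:1$, and 33-approximate for ratios $p:q$. They proved NP-hardness for every integral ratio $p\ge2$ and asked whether the factors can be improved. Chakraborty, Chatterjee, Das and Nguyen [CCDN26a] then gave an $O(k^{3.81})$-approximation for $k$ colors, and proved NP-hardness for $k\ge3$ groups of equal size. Neither hardness result excludes an approximation scheme.

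The problem is also the main subroutine in known algorithms for *fair consensus clustering* [CCDNN25, CCDN26b], in which several clusterings are aggregated into one fair clustering. In this paper we determine when it admits an approximation scheme.

### 1.1 Our Contribution

**Closest Fair Clustering.** Our main result replaces the factors 17 and 33 by $1+\varepsilon$. It holds for every fixed number of colors (Appendix A).

**Theorem 1.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1/2]$ and a clustering of $n$ points with $k$ colors in arbitrary proportions, outputs a $(1+\varepsilon)$-close fair clustering in time $O(n)+2^{(1/\varepsilon)^{O(k)}}$.*

The hidden constants are absolute. In particular, they do not depend on the proportions, which may vary with $n$. A dependence on $1/\varepsilon$ that is polynomial would imply P = NP even for two colors: distances are integers below $n^2$, and the exact problem is NP-hard [CCDNN25].

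**Hardness of Approximation.** The restriction on the number of colors is necessary (Appendix C).

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that finding a $(1+\varepsilon_0)$-close fair clustering is NP-hard, even if all groups have the same size and $k=O(\log n)$.*

The same reduction shows that the running time in Theorem 1 has the right form. We use the Exponential Time Hypothesis (ETH) [IP01], which implies that 3-SAT on $v$ variables has no $2^{o(v)}$-time algorithm.

**Theorem 3.** *Assume ETH. There are constants $c,C>0$ such that none of the following exists:*

1. *a $(1+\varepsilon_0)$-approximation running in time $2^{2^{ck}}n^{O(1)}$;*
2. *a polynomial-time $(1+\varepsilon_0)$-approximation for instances with $k\le C\log\log n$;*
3. *for any fixed $k\ge2026$, an approximation scheme for instances with at most $k$ colors running in time $2^{(1/\varepsilon)^{ck}}n^{O(1)}$.*

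For fixed $\varepsilon$, Theorem 1 takes linear time whenever $k=o(\log\log n)$. Under ETH, the threshold for a polynomial-time approximation scheme is therefore $k=\Theta(\log\log n)$.

**Fair Consensus Clustering.** Combining Theorem 1 with the reduction of [CCDNN25] gives the following (Appendix B).

**Theorem 4.** *Let $\ell\in[1,\infty]$ and $\varepsilon\in(0,1/2]$. Given $m$ clusterings of $n$ points with $k$ colors, a $(3+\varepsilon)$-approximate $\ell$-mean fair consensus clustering can be found in time $O(m^2n)+m\,2^{(1/\varepsilon)^{O(k)}}$.*

For $\ell=1$, Theorem 1 of [CCDN26b] turns an $\alpha$-approximation for closest fair clustering into an $(\alpha+1.92)$-approximation for fair consensus, with polynomial overhead. With our scheme this gives $2.92+\varepsilon$ for every fixed $k$.

| Problem | Ratio $p:1$ [CCDNN25] | Ratio $p:q$ [CCDNN25] | $k$ colors [CCDN26a] | This paper (fixed $k$, any ratio) |
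|---|---|---|---|---|
| Closest fair | 17 | 33 | $O(k^{3.81})$ | $1+\varepsilon$ |
| Fair consensus, all $\ell$ | 19 | 35 | $O(k^{3.81})$ | $3+\varepsilon$ |

**Relation to Fair Correlation Clustering and Packing.** Closest fair clustering is the case of fair correlation clustering in which the positive edges form disjoint cliques. Casel et al. [CFSW23] study approximation when they form a forest. Blaha et al. [BGGHW26] give exact algorithms under structural graph parameters. They also use a form of identity (1) below, and they place leftover points in fair clusters of minimum size. These graph classes exclude large cliques.

We use three classical tools: shifting [HM85, Bak94], rounding items to few types [FL81], and trimming a dynamic program [IK75, PY00]. Bansal et al. [BOVZ16] proved upper and lower bounds of a similar form for vector scheduling. Writing identifiers as digits across coordinates, as our reduction does, is a device from such packing lower bounds.

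## 2 Preliminaries

**Notation.** The set $V$ has $n$ points and $k\ge2$ colors, each of which occurs. Every point is given with a color label and a cluster label in $[n]$, and we work on the word RAM. We write $\mathbb N=\{0,1,\dots\}$, and logarithms are binary unless a base is shown. For vectors, $\|\cdot\|$ is the $\ell_1$ norm, while $\le$, $\min$ and $\lfloor\cdot\rfloor$ act coordinatewise.

For $S\subseteq V$, the *color vector* $\operatorname{col}(S)\in\mathbb N^k$ counts the points of each color in $S$. Let $\mathbf p$ be $\operatorname{col}(V)$ divided by the greatest common divisor of its entries, and let $P=\|\mathbf p\|$. Then $P\ge k$ and $P$ divides $n$.

**Fair clustering.** A clustering is a partition of $V$. It is *fair* if the color vector of each cluster is proportional to $\operatorname{col}(V)$, that is, equal to $t\mathbf p$ for a positive integer $t$. The distance $\operatorname{dist}(\mathcal D,\mathcal F)$ counts the unordered pairs that are together in exactly one of $\mathcal D$ and $\mathcal F$. A fair clustering is *$\alpha$-close* to $\mathcal D$ if its distance from $\mathcal D$ is at most $\alpha$ times that of any fair clustering.

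The input is $\mathcal D=\{D_i\}$, with $n_i=|D_i|$ and $d_i=\operatorname{col}(D_i)$. For a clustering $\mathcal F=\{F_j\}$, put $f_j=|F_j|$ and $x_{ij}=|D_i\cap F_j|$. The nonempty sets $D_i\cap F_j$ are called *cells*. Counting ordered pairs gives

$$
\Phi(\mathcal F):=2\operatorname{dist}(\mathcal D,\mathcal F)
=\sum_i n_i^2+\sum_j f_j^2-2\sum_{i,j}x_{ij}^2
=\sum_{i,j}x_{ij}(n_i+f_j-2x_{ij}).\tag{1}
$$

Let $\Phi^*$ be the minimum of $\Phi$ over fair clusterings.

**Consensus clustering.** Given $\mathcal D_1,\dots,\mathcal D_m$, the *$\ell$-mean fair consensus* problem asks for a fair $\mathcal F$ minimizing the $\ell$-norm of $(\operatorname{dist}(\mathcal D_j,\mathcal F))_{j\in[m]}$.

**Plans.** Our algorithm works with partial solutions.

**Definition 5.** A *plan* $\Pi$ for a subfamily $\mathcal E\subseteq\mathcal D$ consists of bins and pieces.

- Bin $j$ has capacity $t_j\mathbf p$ and size $f_j=t_jP$, where $t_j$ is a positive integer.
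- The pieces are pairwise disjoint nonempty sets. Each lies in a cluster of $\mathcal E$ and is assigned to a bin.
- The color vectors of the pieces in a bin sum to at most its capacity.

A bin may be empty, and it may hold several pieces of one cluster. Define $\operatorname{size}(\Pi)=\sum_jf_j$ and

$$
\operatorname{cost}(\Pi)=\sum_{D_i\in\mathcal E}n_i(n_i+P)+\sum_jf_j(f_j-P)-2\sum_{\text{pieces }X}|X|^2.\tag{2}
$$

Size and cost add when plans for disjoint subfamilies are united.

## 3 Technical Overview

**From fairness to one inequality.** The terms involving $P$ in (2) make empty bins of size $P$ free, and they cancel when the total size is $n$. Hence any plan of size at most $n$ can be completed to a fair clustering at no further cost. Plans for different parts of the input interact only through this one knapsack constraint, however many colors there are.

**Three kinds of cells.** We cannot round all input clusters to few types. A nearly fair cluster may contribute far less than $n_i^2$ to the optimum, and the rounding error would swamp that contribution. Instead, we compare each cell of an optimal solution with the larger of the two clusters containing it.

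- If the cell is a tiny fraction of that cluster, its term $2x_{ij}^2$ is negligible against its contribution to (1). We omit it from the plan.
- If the cell is almost all of that cluster, the input cluster and the output cluster nearly coincide. The only decision is the size of the output cluster, and we evaluate every choice without rounding.
- Otherwise the cell contributes $\Omega(\varepsilon x_{ij}^2)$ to (1). This pays for rounding it to relative precision $O(\varepsilon^2)$.

Cells of the last kind join clusters of comparable size. A shifting argument therefore splits the instance into independent windows of sizes, each with only $(1/\varepsilon)^{O(k)}$ rounded shapes.

**Supply and demand.** Inside a window, input clusters supply pieces of each shape and bins demand them. We compute the achievable supplies and demands separately, keeping counts and costs only approximately. Among similar states we retain the one of least total size, so the knapsack constraint is never violated. For fixed $k$ and $\varepsilon$, only polylogarithmically many states remain. Processing identical input clusters together gives linear time.

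**Hardness.** We reduce from vertex cover in triangle-free graphs of maximum degree three. Each edge becomes an input cluster. The edges at one vertex fit together in a bin of capacity $\mathbf p$, while an error-correcting code makes two disjoint edges overflow it substantially. A close fair clustering then yields a small vertex cover.

## 4 Conclusion

Closest fair clustering has a linear-time approximation scheme for every fixed number of groups, and it is APX-hard in general. The additive term in our running time is very large, so the scheme does not replace the earlier greedy algorithms in practice. We have not optimized $\varepsilon_0$, and we do not determine the best factor for unboundedly many groups. For fair consensus with fixed $k$, further progress must come from the aggregation step, since the closest fair clustering step now loses only a factor $1+\varepsilon$.

---

**Organization of Appendix.** Appendix A proves Theorem 1. Appendix B derives Theorem 4 from it. Appendix C proves Theorems 2 and 3.

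## A Approximation Scheme for Closest Fair Clustering

We first show that it suffices to find a cheap plan of size at most $n$.

**Lemma 6.** *Every plan has nonnegative cost. A plan $\Pi$ for $\mathcal D$ with $\operatorname{size}(\Pi)\le n$ can be turned in $O(n)$ time into a fair clustering $\mathcal F$ with $\Phi(\mathcal F)\le\operatorname{cost}(\Pi)$.*

*Proof.* Suppose piece $X$ lies in cluster $i(X)$ and bin $j(X)$. The pieces of cluster $i$ have at most $n_i$ points in total, those of bin $j$ have at most $f_j$, and $f_j\ge P$. Hence

$$
\operatorname{cost}(\Pi)\ge\sum_X|X|\Big((n_{i(X)}+P)+(f_{j(X)}-P)-2|X|\Big)\ge0.
$$

For the second claim, add $(n-\operatorname{size}(\Pi))/P$ empty bins of capacity $\mathbf p$. This leaves the cost unchanged, and the capacities now sum to $\operatorname{col}(V)$. The points outside the pieces can therefore fill the remaining capacities exactly, color by color. This takes $O(n+kn/P)=O(n)$ time, and the filled bins form a fair clustering $\mathcal F$.

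Since $\sum_jf_j=n$, the terms with $P$ in (2) cancel. Each piece lies in one cell of $\mathcal F$, so $\sum_{i,j}x_{ij}^2\ge\sum_X|X|^2$. Comparing (1) with (2) finishes the proof. ∎

### A.1 Details of the Algorithm

Set $h=\lceil16/\varepsilon\rceil\ge32$ and $\gamma=h^{-2}$. If $n\le h$, we try all partitions in time $2^{O(h\log h)}$. From now on, assume $h<n$.

**Windows.** For a *shift* $r\in\{0,\dots,h^2-1\}$ and a positive integer $s$, let

$$
\operatorname{win}_r(s)=\left\lfloor\frac{\lfloor\log_hs\rfloor+r}{h^2}\right\rfloor .
$$

Group the input clusters by $\operatorname{win}_r(n_i)$, and call the nonempty groups *windows*. For a window $\mathcal E$, let $n_{\mathcal E}$ be its number of points, and let $s_{\min}$ and $s_{\max}$ be its smallest and largest cluster sizes. Then $s_{\max}/s_{\min}<h^{h^2}$.

**Shapes.** For real $s>0$, let $g(s)$ be the largest element of $\{1,2,4,\dots\}$ that is at most $\max\{1,\gamma s/k\}$. The function $g$ is nondecreasing. It satisfies $g(s)>\gamma s/(2k)$, and $g(s')/g(s)\le2s'/s$ for $s'\ge s$. The *shapes* of $\mathcal E$ are the vectors in

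$$
W_{\mathcal E}=\Big\{uz:\ u\text{ a power of two},\ \ g(s_{\min}/h)\le u\le g(s_{\max}),\ \ z\in\mathbb N^k,\ \ 0<\|z\|\le2kh^2\Big\}.
$$

There are $O(h^2\log h)$ choices of $u$ and at most $\binom{2kh^2+k}{k}\le(e(2h^2+1))^k$ choices of $z$. Thus $|W_{\mathcal E}|=h^{O(k)}$.

A *pattern* is a multiset of at most $h$ shapes, written as a vector $M\in\mathbb N^{W_{\mathcal E}}$ of multiplicities. Put

$$
\operatorname{load}(M)=\sum_wM_w\,w,\qquad f(M)=P\cdot\min\{t\in\mathbb N:\operatorname{load}(M)\le t\mathbf p\}.
$$

**Menus.** A *record* is a vector of nonnegative integers. Its first coordinate is its *size* and its second is its *price*. Any further coordinates are *counts*, indexed by shapes. The menu $A_i$ of a cluster $D_i\in\mathcal E$ contains two kinds of records.

- *Keep.* For each integer $1\le t\le2n_i/P$, it contains
$$\big(tP,\ \ n_i(n_i+P)+tP(tP-P)-2\|\min(d_i,t\mathbf p)\|^2,\ \ \mathbf 0\big).$$
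This describes a private bin of capacity $t\mathbf p$ holding the largest piece of $D_i$ that fits. The price is nonnegative by Lemma 6.
- *Release.* For each pattern $M$ with $\operatorname{load}(M)\le d_i$, it contains $\big(0,\ n_i(n_i+P),\ M\big)$. This describes cutting pieces with the shapes in $M$ out of $D_i$.

The bin menu $B_{\mathcal E}$ contains $\big(f(M),\ f(M)(f(M)-P),\ M\big)$ for every pattern $M$. This describes a bin with one slot for each member of $M$. The empty pattern gives the zero record and describes no bin.

For a sum $a$ of cluster records and a sum $b$ of bin records, define

$$
\operatorname{join}(a,b)=\Big(\operatorname{size}(a)+\operatorname{size}(b),\ \ \operatorname{price}(a)+\operatorname{price}(b)-2\sum_{w}\|w\|^2\min(a_w,b_w)\Big).
$$

Lemmas 6 and 8 show that its price is nonnegative, so this is again a record.

**Trimming.** Let $H=2\lceil\log n\rceil+1$ and $\nu=\lceil\log(4Hh^2)\rceil$. The *signature* of a positive integer consists of its bit length and its $\nu$ leading bits (all bits, if there are fewer). Zero has its own signature. Integers with the same signature are within a factor

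$$
1+2^{1-\nu}\le\theta:=1+\gamma/(2H)
$$

of each other. The signature of a record lists the signatures of all its coordinates *except the size*. The procedure $\mathrm{Trim}(A)$ retains one record of least size for each signature occurring in $A$.

**Sums.** For sets of records, write $A+A'=\{a+a':a\in A,\ a'\in A'\}$. The procedure $\mathrm{Sum}$ receives at most $n$ sets, presented in groups of identical sets. It builds a balanced binary tree over the groups. Below a group of $\mu$ copies it continues by splitting $\mu$ into $\lfloor\mu/2\rfloor$ and $\lceil\mu/2\rceil$, until single sets remain. Each root-to-leaf path has at most $H$ nodes.

A leaf with set $A$ has value $\mathrm{Trim}(A)$. An internal node whose children have values $A,A'$ has value $\mathrm{Trim}(A+A')$. The output is the value of the root, and every record stores pointers to its summands. Nodes of the same group with the same multiplicity are evaluated only once. Each level of a group has at most two multiplicities, so $O(\log n)$ nodes are evaluated per group.

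> **Algorithm 1: FairScheme$(\mathcal D,\varepsilon)$**
>
> 1. For each shift $r$ and each window $\mathcal E$ of that shift, compute:
>    - $S_{\mathcal E}\gets\mathrm{Sum}(A_i:D_i\in\mathcal E)$, grouping clusters with equal color vectors;
>    - $R_{\mathcal E}\gets\mathrm{Sum}(n_{\mathcal E}\text{ copies of }B_{\mathcal E})$;
>    - $J_{\mathcal E}\gets\{\operatorname{join}(a,b):a\in S_{\mathcal E},\ b\in R_{\mathcal E}\}$.
> 2. For each shift $r$, compute $Z_r\gets\mathrm{Sum}(J_{\mathcal E}:\mathcal E\text{ a window of shift }r)$.
> 3. Among the records of $\bigcup_rZ_r$ with size at most $n$, choose one of least price.
> 4. Follow the pointers to recover its plan (Lemma 8). Complete the plan (Lemma 6) and output the result.

**Runtime Analysis of Algorithm 1.** Since $k,h\le n$, every entry of every record is $n^{O(1)}$. Each coordinate thus has $O(h^2\log^2n)$ possible signatures. A signature can be computed in constant time after $O(n)$ preprocessing of a table of bit lengths. Let

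$$
\Lambda=(h\log n)^{h^{O(k)}}
$$

be a common upper bound on $k$, $h$, $\log n$, the number of patterns of a window, and the number of record signatures.

We radix sort the points by cluster and color. Each cluster then becomes a sorted string of colors, and these strings have total length $n$. Sorting them lexicographically groups the clusters by color vector in $O(n)$ time. Let $\kappa$ be the number of distinct color vectors.

For each distinct vector, the at most $2n_i/P$ keep records take $O(kn_i/P)=O(n_i)$ time to compute. Their counts are zero, so we trim them once for all shifts, in time $O(n_i+\Lambda)$. This preserves the least size of each signature. Each leaf value is therefore still a valid value of $\mathrm{Trim}(A_i)$.

After this preparation, each node of $\mathrm{Sum}$ and each set $J_{\mathcal E}$ takes $\Lambda^{O(1)}$ time. Steps 1–3 thus take $O(n)+\kappa T$ time for some $T=\Lambda^{O(1)}$. At most $n/T$ clusters have more than $T$ points, and the others have at most $(T+1)^k$ distinct color vectors. Hence $\kappa T\le n+\Lambda^{O(k)}$.

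In Step 4, the unfolded trees have $O(n)$ leaves in total. If shapes are stored by their nonzero coordinates, cutting out the pieces takes $O(n)$ time. There are at most $n$ pieces. There are also at most $n$ slots, because the chosen bins have total size at most $n$. Bucketing pieces and slots by shape matches them in time $O(n)+\Lambda^{O(1)}$.

The total is $O(n)+(h\log n)^Q$ for some $Q=h^{O(k)}$ with $Q\ge h$. If $\log n\ge16Q^2$, then

$$
(h\log n)^Q\le2^{\frac12\sqrt{\log n}\,\log\log n}\le n.
$$

Otherwise $(h\log n)^Q\le(16Q^3)^Q=2^{h^{O(k)}}$. Since $h=(1/\varepsilon)^{O(1)}$, the running time is $O(n)+2^{(1/\varepsilon)^{O(k)}}$.

### A.2 Approximation Guarantee

Call a plan for a window $\mathcal E$ *canonical* if each cluster can be declared *kept* or *released* so that the following hold.

- A kept cluster $D_i$ has exactly one piece. It is alone in a *private* bin of size $tP\le2n_i$, and its color vector is $\min(d_i,t\mathbf p)$.
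- A released cluster has at most $h$ pieces, each with color vector in $W_{\mathcal E}$.
- In every other bin, called *shared*, the color vectors of the pieces form a nonempty pattern $M$, and the bin has size $f(M)$.

For a canonical plan, let $\operatorname{gain}(\Pi)=2\sum_X|X|^2$, summed over the pieces in shared bins. We first show that cheap canonical plans exist. We then show that the algorithm competes with them.

#### A.2.1 Structure of a near-optimal plan

**Lemma 7.** *For some shift $r$, the windows $\mathcal E$ of that shift have canonical plans $\Pi_{\mathcal E}$ with*

$$
\sum_{\mathcal E}\operatorname{size}(\Pi_{\mathcal E})\le n,\qquad
\sum_{\mathcal E}\operatorname{cost}(\Pi_{\mathcal E})\le\Big(1+\frac{10}h\Big)\Phi^*,\qquad
\sum_{\mathcal E}\operatorname{gain}(\Pi_{\mathcal E})\le2h\Phi^*.
$$

*Proof.* Let $\{F_j\}$ be a closest fair clustering. For each cell put

$$
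m_{ij}=\max(n_i,f_j),\qquad \phi_{ij}=x_{ij}(n_i+f_j-2x_{ij}).
$$

By (1), $\sum\phi_{ij}=\Phi^*$. Since $x_{ij}\le\min(n_i,f_j)$, we have $\phi_{ij}\ge x_{ij}(m_{ij}-x_{ij})\ge0$.

Call a cell *light* if $x_{ij}<m_{ij}/h$, *dominant* if $x_{ij}>(1-1/h)m_{ij}$, and *medium* otherwise. A light cell has $m_{ij}-x_{ij}\ge(h-1)x_{ij}$, and a medium cell has $m_{ij}-x_{ij}\ge x_{ij}/h$. Therefore

$$
\sum_{\text{light}}x_{ij}^2\le\frac{2}{h}\Phi^*,\qquad\sum_{\text{medium}}x_{ij}^2\le h\Phi^*.\tag{3}
$$

Start with the plan that has one bin for each $F_j$ and the cells as its pieces. Its size is $n$ and its cost is $\Phi^*$. We modify it in five steps.

*Step 1: Drop the light cells.* By (3), the cost rises by at most $4\Phi^*/h$.

*Step 2: Enlarge the dominant cells.* Suppose $D_i\cap F_j$ is dominant. Every other cell of $D_i$ has fewer than $n_i/h$ points, and every other cell of $F_j$ has fewer than $f_j/h$ points. All those cells were light and have been dropped. Moreover,

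$$
f_j\le m_{ij}<\frac{x_{ij}}{1-1/h}\le2n_i .
$$

Enlarge the piece inside $D_i$ to color vector $\min(d_i,\operatorname{col}(F_j))$, and declare $D_i$ kept with private bin $j$. The cost does not rise.

Declare all other clusters released. Their remaining pieces are medium cells. Each cluster and each bin contains at most $h$ medium cells.

*Step 3: Separate the windows.* A medium cell has $m_{ij}/h\le x_{ij}\le\min(n_i,f_j)$. Hence $\lfloor\log_hn_i\rfloor$ and $\lfloor\log_hf_j\rfloor$ differ by at most one. It follows that $\operatorname{win}_r(n_i)\ne\operatorname{win}_r(f_j)$ for at most one of the $h^2$ shifts.

By averaging and (3), there is a shift $r$ for which the medium cells with different window numbers have $\sum x_{ij}^2\le\Phi^*/h$. Fix this shift and drop those cells. The cost rises by at most $2\Phi^*/h$. All pieces in any one bin now come from a single window.

*Step 4: Round the medium cells.* Let a remaining medium cell in window $\mathcal E$ have color vector $y$ and size $x=\|y\|$. Then $s_{\min}/h\le x\le s_{\max}$. Put $u=g(x)$ and shrink the piece to color vector $u\lfloor y/u\rfloor$.

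No point is lost if $u=1$. Otherwise at most $ku\le\gamma x$ points are lost. The new vector is thus nonzero, and $\|\lfloor y/u\rfloor\|\le x/u<2kh^2$, so it belongs to $W_{\mathcal E}$. By (3), the cost rises in total by at most

$$
2\big(1-(1-\gamma)^2\big)\sum_{\text{medium}}x_{ij}^2\le4\gamma h\Phi^*=\frac4h\Phi^*.
$$

*Step 5: Shrink the bins.* Delete the empty bins. Reduce each other non-private bin to size $f(M)$, where $M$ is its pattern. Neither size nor cost rises, because $f(f-P)$ is nonnegative and nondecreasing on $\{0,P,2P,\dots\}$.

The result is a union of canonical plans, one for each window. Its size is at most $n$, and its cost is at most $(1+10/h)\Phi^*$. Its shared pieces are subsets of distinct medium cells, so (3) gives the bound on the gain. ∎

#### A.2.2 Analysis of the dynamic program

For a window $\mathcal E$, let $\widehat S_{\mathcal E}=\sum_{D_i\in\mathcal E}A_i$, and let $\widehat R_{\mathcal E}$ be the sum of $n_{\mathcal E}$ copies of $B_{\mathcal E}$. These are the sums without trimming.

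**Lemma 8.**

1. *For any $a\in\widehat S_{\mathcal E}$ and $b\in\widehat R_{\mathcal E}$, there is a plan for $\mathcal E$ whose size and cost are the two coordinates of $\operatorname{join}(a,b)$.*
2. *For every canonical plan $\Pi$ for $\mathcal E$, there are $a\in\widehat S_{\mathcal E}$ and $b\in\widehat R_{\mathcal E}$ with $a_w=b_w$ for all $w$, and*

$$
\begin{aligned}
\operatorname{size}(a)+\operatorname{size}(b)&=\operatorname{size}(\Pi),\\
\operatorname{price}(a)+\operatorname{price}(b)&=\operatorname{cost}(\Pi)+\operatorname{gain}(\Pi),\\
2\textstyle\sum_w\|w\|^2a_w&=\operatorname{gain}(\Pi).
\end{aligned}
$$

*Proof.* For the first part, decompose $a$ and $b$ into menu records, and create the bins and pieces they describe. For each shape $w$, the released clusters supply $a_w$ pieces and the bins offer $b_w$ slots. Put $\min(a_w,b_w)$ of these pieces into distinct slots and drop the rest. All capacities are respected, and (2) gives the stated cost.

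For the second part, select for each cluster the record describing its pieces, and for each shared bin the record of its pattern. Shared bins are nonempty, so there are at most $n_{\mathcal E}$ of them. Select the zero record from the remaining copies of $B_{\mathcal E}$. Both $a_w$ and $b_w$ then count the shared pieces of shape $w$. The prices account for every term of (2) except those of the shared pieces. ∎

**Lemma 9.** *The output of $\mathrm{Sum}(Y_1,\dots,Y_\mu)$ is a subset of $Y_1+\dots+Y_\mu$. For each $a\in Y_1+\dots+Y_\mu$, the output contains a record $a'$ with $\operatorname{size}(a')\le\operatorname{size}(a)$ and*

$$
(1+\gamma)^{-1}a_q\le a'_q\le(1+\gamma)a_q
$$

*in every other coordinate $q$.*

*Proof.* Trimming only deletes records, which proves the first claim. Each deleted record leaves behind one of no larger size whose other coordinates are within a factor $\theta$ of its own. Since coordinates are nonnegative, such guarantees are preserved under addition. By induction up the tree, the factor at the root is at most $\theta^H\le e^{\gamma/2}\le1+\gamma$. ∎

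*Proof of Theorem 1.* By Lemma 9 and the first part of Lemma 8, every record of $Z_r$ gives the size and cost of a plan for $\mathcal D$. By Lemma 6, it suffices to exhibit a record of size at most $n$ and price at most $(1+\varepsilon)\Phi^*$.

Take the shift $r$ and the plans $\Pi_{\mathcal E}$ of Lemma 7. For each window, take $a,b$ from the second part of Lemma 8. Let $a'\in S_{\mathcal E}$ and $b'\in R_{\mathcal E}$ be their approximations from Lemma 9. Then $\min(a'_w,b'_w)\ge(1-\gamma)a_w$. The record $\operatorname{join}(a',b')\in J_{\mathcal E}$ therefore has size at most $\operatorname{size}(\Pi_{\mathcal E})$ and price at most

$$
(1+\gamma)\big(\operatorname{cost}(\Pi_{\mathcal E})+\operatorname{gain}(\Pi_{\mathcal E})\big)-(1-\gamma)\operatorname{gain}(\Pi_{\mathcal E})
=(1+\gamma)\operatorname{cost}(\Pi_{\mathcal E})+2\gamma\operatorname{gain}(\Pi_{\mathcal E}).
$$

Add these records over all windows and apply Lemma 9 again. By Lemma 7, $Z_r$ contains a record of size at most $n$ and price at most

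$$
(1+\gamma)\Big[(1+\gamma)\Big(1+\frac{10}h\Big)+\frac4h\Big]\Phi^*
\le(1+\gamma)^2\Big(1+\frac{14}h\Big)\Phi^*
\le\Big(1+\frac{16}h\Big)\Phi^*\le(1+\varepsilon)\Phi^*.
$$

The running time was bounded in Appendix A.1. ∎

## B Approximating Consensus Clustering

The reduction below is that of [CCDNN25]. We include it to show that it does not depend on the number of colors.

*Proof of Theorem 4.* For each input $\mathcal D_i$, compute a $(1+\varepsilon)$-close fair clustering $\mathcal F_i$. Output the one with the smallest objective value.

Let $\mathcal F^*$ be an optimal fair consensus, put $\rho_j=\operatorname{dist}(\mathcal D_j,\mathcal F^*)$, and choose $i$ minimizing $\rho_i$. Since $\mathcal F^*$ is fair, $\operatorname{dist}(\mathcal D_i,\mathcal F_i)\le(1+\varepsilon)\rho_i$. For every $j$, the triangle inequality gives

$$
\operatorname{dist}(\mathcal D_j,\mathcal F_i)\le\rho_j+\rho_i+(1+\varepsilon)\rho_i\le(3+\varepsilon)\rho_j .
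$$

Taking $\ell$-norms proves the guarantee.

Each of the $m^2$ distances can be computed from (1) in $O(n)$ time, by radix sorting the points into cells. As in [CCDNN25], we count the evaluation of an $\ell$-th power as one operation. The running time now follows from Theorem 1. ∎

## C Hardness of Approximating Closest Fair Clustering

Let $\tau(G)$ be the minimum size of a vertex cover of $G$. We use the following known result.

**Theorem 10** ([BK99]). *There is a constant $\delta_0\in(0,1)$ such that the following is NP-hard under polynomial-time many-one reductions. Given a graph $G_0$ of maximum degree at most three and an integer $N_0$, distinguish $\tau(G_0)\le N_0$ from $\tau(G_0)>(1+\delta_0)N_0$.*

We may delete isolated vertices. We may also assume $1\le N_0\le|E(G_0)|\le3N_0$, since otherwise the answer is immediate. Subdividing every edge twice gives a triangle-free graph $G$ with $\tau(G)=\tau(G_0)+|E(G_0)|$ [Pol74]. Put $N=N_0+|E(G_0)|\le4N_0$ and $\delta=\delta_0/4$. The following problem is thus NP-hard.

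> **Gap-VC.** Given $N\ge2$ and a triangle-free graph $G$ with maximum degree at most three and at most $4N$ vertices, distinguish $\tau(G)\le N$ (YES) from $\tau(G)>(1+\delta)N$ (NO).

### C.1 Reduction from Gap-VC

The reduction has integer parameters $b,L\ge1$ with $(b+1)^L\ge(4N)^3$. It runs in time polynomial in $(b+1)^L$.

**Codewords.** Give each vertex $v$ a word $\omega(v)\in\{0,\dots,b\}^L$, so that the words of distinct vertices differ in at least $L/10$ positions. The greedy Gilbert–Varshamov construction suffices. Indeed, the binary entropy of $1/10$ is below $1/2$, so a Hamming ball of radius $L/10$ contains at most

$$
2^{L/2}(b+1)^{L/10}\le(b+1)^{0.6L}
$$

words. Greedy selection therefore finds at least $(b+1)^{0.4L}\ge4N$ codewords.

**Classes.** Greedily choose labels $\lambda:V(G)\to[10]$ so that vertices at distance one or two have different labels. The *class* of an edge $uv$ is the set $\{\lambda(u),\lambda(v)\}$. There are 45 possible classes. The classes of two distinct edges at a vertex $u$ intersect exactly in $\{\lambda(u)\}$.

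**Colors.** Create a color $(A,A',q)$ for every ordered pair of classes $A,A'$ and every $q\in[L]$, together with one extra color. Let $\mathbf p$ equal $1$ on the extra color and $b$ on all others. Thus

$$
k=2025L+1,\qquad P=2025bL+1\le2026bL.
$$

**Clusters.** For each edge $e$, create a cluster $D_e$ with color vector $d_e$, defined as follows. It has no point of the extra color. If $|A\cap A'|=1$ and $e$ has class $A$ or $A'$, let $u$ be the endpoint of $e$ whose label lies in $A\cap A'$. Set

$$
d_e(A,A',q)=\begin{cases}
0&\text{if the class of $e$ is neither $A$ nor $A'$},\\
\omega(u)_q&\text{if $|A\cap A'|=1$ and $e$ has class $A$},\\
b-\omega(u)_q&\text{if $|A\cap A'|=1$ and $e$ has class $A'$},\\
b&\text{otherwise.}
\end{cases}
$$

If $\sum_ed_e\not\le N\mathbf p$, answer NO. Otherwise add singleton clusters until $\operatorname{col}(V)=N\mathbf p$, and call the resulting clustering $\mathcal D$. It has $n=NP$ points. Because of the extra color, $\mathbf p$ agrees with the vector defined in Section 2.

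**Claim 11.**

1. *Every edge satisfies $|D_e|\ge bL$.*
2. *Every vertex $u$ satisfies $\sum_{e\ni u}d_e\le\mathbf p$.*
3. *If $e$ and $e'$ have no common endpoint, then any set with color vector $\mathbf p$ misses at least $L/10$ points of $D_e\cup D_{e'}$.*

*Proof.* (1) If $e$ has class $A$, then $d_e(A,A,q)=b$ for all $q$.

(2) The edges at $u$ have distinct classes, so at most two of them use a given color $(A,A',q)$. A single edge uses it at most $b$ times. If two edges use it, then $A\cap A'=\{\lambda(u)\}$, and they contribute $\omega(u)_q$ and $b-\omega(u)_q$.

(3) Let $e$ and $e'$ have classes $A$ and $A'$. If $|A\cap A'|\ne1$, then $d_e+d_{e'}$ equals $2b$ on each of the $L$ colors $(A,A',q)$, so at least $bL$ points are missed.

Otherwise, let $u\in e$ and $v\in e'$ carry the common label. Then $u\ne v$. On the colors $(A,A',q)$ and $(A',A,q)$, the vector $d_e+d_{e'}$ takes the two values $b\pm(\omega(u)_q-\omega(v)_q)$. Hence at least $\sum_q|\omega(u)_q-\omega(v)_q|\ge L/10$ points are missed. ∎

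Put $\Phi_0=NP^2-\sum_in_i^2$. A fair clustering $\mathcal F$ has cluster sizes $f_j=t_jP$ with $\sum_jt_j=N$, so (1) can be rewritten as

$$
\Phi(\mathcal F)=\Phi_0+P^2\sum_jt_j(t_j-1)+2\sum_{i,j}x_{ij}(n_i-x_{ij}).\tag{4}
$$

All terms in the two sums are nonnegative.

**Lemma 12.** *On a YES instance, the reduction does not answer NO, and $\Phi^*=\Phi_0$.*

*Proof.* Assign each edge to one of its endpoints in a vertex cover of size at most $N$. By Claim 11(2), this packs all clusters $D_e$, without splitting any, into $N$ bins of capacity $\mathbf p$. In particular, $\sum_ed_e\le N\mathbf p$. Fill the bins with the singletons. Both sums in (4) vanish for the resulting fair clustering. ∎

**Lemma 13.** *Let $c_0=\delta/(10\cdot2026^2)$. On a NO instance, either the reduction answers NO or $\Phi^*>(1+c_0/b)\Phi_0$.*

*Proof.* Let $\mathcal F$ be fair. If some cluster of $\mathcal F$ misses fewer than $L/20$ points of $D_e$, call it the *home* of $e$. We split the edges into three groups.

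*Edges without a home.* Each point of $D_e$ is separated from at least $L/20$ other points of $D_e$. By Claim 11(1), $D_e$ contributes at least $2\cdot bL\cdot L/20=bL^2/10$ to the last term of (4).

*Edges whose home has $t_j\ge2$.* Each such edge has at least $bL/2$ points in its home. So $F_j$ is the home of at most $2t_jP/(bL)$ edges. It contributes $P^2t_j(t_j-1)\ge t_jP^2$ to the middle term of (4). This is at least $bLP/2\ge bL^2/10$ per edge.

*Edges whose home has $t_j=1$.* By Claim 11(3), any two edges with the same such home intersect. Since $G$ is triangle-free, all edges with that home share a vertex. As $\mathcal F$ has at most $N$ clusters, at most $N$ vertices cover this entire group.

Adding one endpoint of each edge in the first two groups gives a vertex cover. Hence

$$
(1+\delta)N<\tau(G)\le N+\frac{10\,(\Phi(\mathcal F)-\Phi_0)}{bL^2}.
$$

Using $P\le2026bL$, we conclude that

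$$
\Phi(\mathcal F)-\Phi_0>\frac{\delta NbL^2}{10}\ge\frac{c_0}{b}NP^2\ge\frac{c_0}{b}\Phi_0 .\qquad∎
$$

### C.2 Proofs of the Lower Bounds

By Lemmas 12 and 13, a $(1+c_0/b)$-close fair clustering $\mathcal F$ decides Gap-VC. The answer is YES exactly when $\Phi(\mathcal F)\le(1+c_0/b)\Phi_0$.

*Proof of Theorem 2.* Take $b=1$, $L=\lceil3\log(4N)\rceil$ and $\varepsilon_0=c_0$. The reduction runs in polynomial time. Every color has exactly $N$ points, and $k=O(\log N)=O(\log n)$. ∎

*Proof of Theorem 3.* There is a polynomial-time reduction from 3-SAT to Gap-VC. ETH therefore gives a constant $\sigma>0$ such that Gap-VC cannot be solved in time $2^{O(N^\sigma)}$. We show that each of the three algorithms would solve it in that time.

(1) Use the instance from Theorem 2. Since $k=O(\log N)$, we have $2^{ck}\le N^\sigma$ for a small enough constant $c$. Also $n=N^{O(1)}$.

(2) To the same instance, add one fair input cluster $Z$. Let its size be the least multiple of $P$ exceeding $\max\{2^{N^\sigma},n^2+1\}$. The vector $\mathbf p$ is unchanged, and the new optimal distance is at most $n^2/2$.

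A clustering in which $Z$ is not a cluster has distance at least $|Z|-1>n^2$ from the input. Every $(1+\varepsilon_0)$-close solution therefore has $Z$ as a cluster. Deleting $Z$ leaves a $(1+\varepsilon_0)$-close solution of the original instance.

The padded instance has $n'=2^{O(N^\sigma)}$ points, and $\log\log n'\ge\sigma\log N$. Thus $k\le C\log\log n'$ for a suitable constant $C$, while time polynomial in $n'$ is $2^{O(N^\sigma)}$.

(3) Fix $k\ge2026$, and take

$$
L=\left\lfloor\frac{k-1}{2025}\right\rfloor,\qquad b=\big\lceil(4N)^{3/L}\big\rceil,\qquad\varepsilon=\frac{c_0}{b}.
$$

The instance has at most $k$ colors, and $k\le4050L$. Since $(4N)^3\le(b+1)^L\le3^L(4N)^3$, the reduction is valid and runs in polynomial time. Finally,

$$
(1/\varepsilon)^{ck}=O_k\big(N^{3ck/L}\big)=O_k\big(N^{12150c}\big),
$$

which is $O_k(N^\sigma)$ for $c\le\sigma/12150$. ∎
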